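# Exact instance-wise asymptotics of entropy regularization in polynomial games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotics of the quantal response equilibrium (QRE) of every polynomial zero-sum game as the inverse temperature $\beta$ grows. The mixed Nash equilibria need not be sparse, unique or non-degenerate. Each player's entropy is a finite linear combination of $\log\beta,\ \log\log\beta,\ \log\log\log\beta,\dots$, plus a constant and $o(1)$. The leading coefficients $\lambda^X_1,\lambda^Y_1$ extend the real log canonical threshold to games, and the payoff at the QRE equals the value plus $(\lambda^X_1-\lambda^Y_1+o(1))/\beta$. For the regularized value the classification is complete: every real combination of iterated logarithms occurs. The expansion also holds for nonconvex mean-field free energies. The proof evaluates the game over the field of transseries, under several different logarithms. The Nikaido–Isoda error is less rigid. Unless it vanishes identically, its order lies between $1/\beta$ and $(\log\beta)/\beta$, and every product of real powers of iterated logarithms in this range gives the rate of some polynomial game.

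## 1 INTRODUCTION

Entropy regularization replaces the mixed Nash equilibria (MNE) of a zero-sum game by a single QRE, which is easier to compute. Choosing the inverse temperature $\beta$ requires knowing the resulting bias. Nguyen, Iverson, Wijetunga, Chang and Wang [19] bound this bias in the worst case over several payoff classes. They also analyze individual games whose MNE are finitely supported and non-degenerate. Games with other equilibrium geometry are left open [19, Remark 15].

With one player, the degenerate case has a classical answer. If $V$ is analytic on a box, then

$$-\log\int e^{-\beta V}=\beta\min V+\lambda\log\beta-(m-1)\log\log\beta+c_0+o(1),\tag{1}$$

and the Gibbs measure has excess risk $(\lambda+o(1))/\beta$ [1, 23]. The rational number $\lambda$ is the *real log canonical threshold*, and the integer $m\ge1$ is its multiplicity. Formula (1) is the basis of singular learning theory.

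The proof of (1) resolves the singularities of one fixed function. In a game, each player's potential moves with $\beta$, and its limit may carry no information. For $\ell(x,y)=xy-y^2$ on $[0,1]^2$, the first player's limiting potential is identically zero, yet that player's QRE strategy concentrates at a point.

**Contributions.** We prove the counterpart of (1) for games, and show that the duality gap admits no such formula. Write $L_0=\beta$ and $L_{k+1}=\log L_k$.

- **Mean-field free energies** (Section 5): Every entropy-regularized min-max problem with a subanalytic objective in finitely many subanalytic moments has free energy $\sum_{k=0}^K\alpha_kL_k+c_0+o(1)$. Convexity is not needed (Theorem 6).
- **Polynomial games** (Section 6): Each player's entropy at the QRE has such an expansion, and the payoff error is $(\lambda_1^X-\lambda_1^Y+o(1))/\beta$ (Theorem 8). Every finite real sequence $(\alpha_k)_{k\geq1}$ occurs in some polynomial game (Proposition 10).
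- **The Nikaido–Isoda error** (Section 7): For every $M=\prod_{k\geq1} L_k^{r_k}$ with $M\to\infty$ and $M=\mathcal O(\log\beta)$, some polynomial game has error $(1+o(1))M/\beta$ (Theorem 12).

For example, a term $\sqrt{\log\beta}/\beta$ never appears in the regularized value of a polynomial game, but it can be the exact order of the duality gap.

## 2 RELATED WORKS

**Approximation quality of QRE.** The QRE is due to McKelvey and Palfrey [17]. Its duality gap is $\mathcal O(1/\beta)$ in finite games [5] and $\mathcal O((\log\beta)/\beta)$ for Lipschitz or Hölder payoffs [9, 19]. The instance-wise analysis in [19] is the closest earlier work. It uses the sparsity and non-degeneracy assumptions of Wang and Chizat [22]. Polynomial games always have some finitely supported MNE [21], but they need not satisfy these assumptions.

**Small-temperature expansions.** The one-player theory is developed in [13, 1, 23]. Bhattacharya, Pati and Plummer [3] identify the leading coefficient of the mean-field variational free energy for singular models in normal crossing form. Expansions are also known for entropic linear programming [7] and for particular costs in entropic optimal transport [20, 18]. We know of no earlier expansion covering arbitrary degenerate polynomial games or polynomial moment problems.

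**Tame geometry.** Bewley and Kohlberg [2] expanded the discounted value of a stochastic game by solving it over the field of Puiseux series. Bolte, Gaubert and Vigeral [4] brought o-minimality to that subject. We follow the same general plan, using subanalytic preparation and integration [16, 8, 6] and the work of van den Dries, Macintyre and Marker [10, 11, 12].

These tools leave two obstacles. Partition functions are generally not definable in $\mathbb R_{\mathrm{an},\exp}$, as the error function shows [11]. Also, definability alone would permit terms such as $\sqrt{\log\beta}$. It is known that one non-Archimedean field can carry many logarithms [15], and that integration over such a field involves a choice of logarithm [14]. Our main step uses this freedom as a symmetry of the free energy.

## 3 PROBLEM SETTING AND STATEMENT

### 3.1 PROBLEM SETTING

**Tame games.** *Subanalytic* means globally subanalytic, that is, definable in the real field with restricted analytic functions. *Definable* means definable in $\mathbb R_{\mathrm{an},\exp}$, where $\exp$ is also allowed.

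A *tame space* $(X,\tau)$ is a compact subanalytic set with a probability measure of full support. We require $\tau$ to be a subanalytic image of the uniform distribution on a subanalytic subset of $[0,1]^d$ of positive volume. Boxes, tori, spheres, finite sets and their products are tame under the uniform measure. We write $H(\mu)=\mathrm{KL}(\mu\,\|\,\tau)\ge0$ and call it the entropy of $\mu$.

A *tame game* has tame strategy spaces $X,Y$ and payoff $\ell(x,y)=\langle\varphi(x),A\psi(y)\rangle$, where $A$ is a matrix and $\varphi,\psi$ are continuous subanalytic maps. A *polynomial game* has a polynomial payoff on two boxes with uniform measures. Polynomial games are tame, as are trigonometric polynomial games on tori.

**Equilibria.** Let $\ell(\mu,\nu)$ be the expected payoff and $v=\min_\mu\max_\nu\ell(\mu,\nu)$ the value. The QRE $(\mu^\beta,\nu^\beta)$ is the unique saddle point of

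$$v_\beta=\min_\mu\max_\nu\ \big\{\ell(\mu,\nu)+\beta^{-1}H(\mu)-\beta^{-1}H(\nu)\big\}.$$

Equivalently, its densities are proportional to $e^{-\beta\ell(x,\nu^\beta)}$ and $e^{\beta\ell(\mu^\beta,y)}$. A saddle point also exists when the two entropies have different positive weights. The Nikaido–Isoda error, or duality gap, is

$$\mathrm{NI}(\mu,\nu)=\max_y\ell(\mu,y)-\min_x\ell(x,\nu).$$

We abbreviate $\mathrm{NI}_\beta=\mathrm{NI}(\mu^\beta,\nu^\beta)$.

### 3.2 PROBLEM STATEMENT

For a fixed game, we ask how $v_\beta$, $\ell(\mu^\beta,\nu^\beta)$, the two entropies and $\mathrm{NI}_\beta$ can behave as $\beta\to\infty$. Constants may depend on the game. We write $f\asymp g$ when $C^{-1}g\le f\le Cg$ for a constant $C$.

## 4 REDUCTION TO SINGLE-PLAYER VOLUMES

Because the QRE potentials move with $\beta$, we need single-player estimates that are uniform over all potentials. Fix a tame space and a continuous subanalytic $\varphi:X\to\mathbb R^n$. Put

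$$Z(\theta)=\int e^{-\langle\theta,\varphi\rangle}\,\mathrm d\tau,\qquad \mathcal V(\theta,t)=\tau\{\langle\theta,\varphi\rangle\le t\}.$$

Call a function *log-positive* if it is a finite sum of terms $a\prod_j\log b_j$, where $a\ge0$ and $b_j\ge e$ are subanalytic. Proofs for this section are in Appendix A.

**Lemma 1** (Volumes without cancellation)**.** *There is a log-positive $P$ with $\mathcal V\asymp P$ on $\mathbb R^{n+1}$.*

Exact volume formulas involve logarithms with both signs [8]. Lemma 1 gives up a constant factor to obtain a formula in which nothing cancels.

**Lemma 2** (Partition functions)**.** *Let*

$$\Phi(\theta)=\sup_{t:\,P(\theta,t)>0}\ \{-t+\log P(\theta,t)\}.\tag{2}$$

*Then $\log Z-\Phi$ is bounded on $\mathbb R^n$. Moreover, $\log Z$ is a uniform limit on $\mathbb R^n$ of definable functions.*

Let $U$ be the relative interior of the *moment set* $\operatorname{conv}\varphi(X)$. Both sets are subanalytic. For $u\in U$, let $I(u)=\inf\{H(\mu):\mathbb E_\mu\varphi=u\}$.

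**Lemma 3** (Entropy in moment coordinates)**.** *The function $I$ is finite on $U$ and is a uniform limit of definable functions. It differs by a bounded amount from*

$$J(u)=\sup_\theta\ \{-\langle\theta,u\rangle-\Phi(\theta)\}.\tag{3}$$

## 5 MEAN-FIELD FREE ENERGIES

Suppose we could double every large logarithm while keeping the rules of calculus. By (2) and (3), the entropy would double, up to a bounded error. If $\beta$ were doubled too, the free energy would double. Each $L_k$ also doubles under this operation, whereas $\sqrt{L_1}$ does not.

No such operation exists on the reals, but it does exist on a larger field. Proofs for this section are in Appendix B.

### 5.1 CHANGING THE LOGARITHM

Let $\mathbf T$ be the ordered field of logarithmic-exponential transseries in a positive infinite variable $L_0$ [11, 12]. Its elements are formal series with real coefficients, and the $L_k$ are among its monomials. In $\mathbf T$, the notation $g=\mathcal O(E)$ means $|g|\le CE$ for some real $C$.

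Consider the following $\mathbb R$-linear bijections of $\mathbf T$, each with an associated pair $(c_D,E_D)$.

- $D_*$ doubles the coefficient of every infinite monomial. Here $(c_D,E_D)=(2,1)$.
- $D_k$, for $k\ge1$, doubles only the coefficient of $L_k$. Here $(c_D,E_D)=(1,L_k)$.

Each $D$ fixes bounded elements and satisfies

$$Dg=c_Dg+\mathcal O(E_D),\qquad Dg\asymp g\ \text{ for } g>0.\tag{4}$$

**Lemma 4.** *Let $\mathbf T^D$ be $\mathbf T$ with the same order, field operations and restricted analytic functions, but with logarithm $D\circ\log$. Then $\mathbf T^D$ is an elementary extension of $\mathbb R_{\mathrm{an},\exp}$.*

A definable function $T$ therefore has an interpretation in $\mathbf T$, still written $T$, and an interpretation $T^D$ in $\mathbf T^D$. They coincide when $T$ is subanalytic.

**Lemma 5** (Rigidity)**.** *Let $f$ be a definable function of $\beta$ with $f=\mathcal O(\beta)$. Suppose that*

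$$f^D(c_DL_0)=c_Df(L_0)+\mathcal O(E_D)\qquad\text{for all } D\in\{D_*,D_1,D_2,\dots\}.\tag{5}$$

*Then $f=\sum_{k=0}^K\alpha_kL_k+\mathcal O(1)$ for some $K$ and real $\alpha_k$.*

### 5.2 THE EXPANSION

**Theorem 6.** *Take finitely many tame spaces $X_i,Y_j$, continuous subanalytic maps $\varphi_i,\psi_j$ on them, and weights $a_i,b_j>0$. Let $R(u,u')$ be continuous and subanalytic on the product of their moment sets. Define, over measures of finite entropy,*

$$F(\beta)=\inf_{(\mu_i)}\sup_{(\nu_j)}\Big\{\beta R\big((\mathbb E_{\mu_i}\varphi_i)_i,(\mathbb E_{\nu_j}\psi_j)_j\big)+\sum_ia_iH(\mu_i)-\sum_jb_jH(\nu_j)\Big\}.$$

*Then there are $K\in\mathbb N$ and real numbers $\alpha_1,\dots,\alpha_K,c_0$ such that*

$$F(\beta)=\beta\min_u\max_{u'}R+\sum_{k=1}^K\alpha_kL_k+c_0+o(1).$$

The proof checks (5) for the version of $F$ built from $J$. The uniform approximations in Lemma 3 then upgrade $\mathcal O(1)$ to $c_0+o(1)$.

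**Remark 7.** *The family $(Y_j)$ may be empty. Theorem 6 thus covers McKean–Vlasov free energies on a box with any polynomial interaction. It also covers the mean-field variational approximation to (1) for every polynomial $V$, since the mean of $V$ under a product measure is a polynomial in one-dimensional moments.*

## 6 POLYNOMIAL GAMES

In a zero-sum game, the minimax theorem lets us separate the two players' contributions. Proofs for this section are in Appendix C.

**Theorem 8** (Instance-wise asymptotics)**.** *For every tame game there are $K\in\mathbb N$ and real numbers $\lambda_k^X,\lambda_k^Y,c_X,c_Y$ such that*

$$H(\mu^\beta)=\sum_{k=1}^K\lambda^X_kL_k+c_X+o(1),\qquad H(\nu^\beta)=\sum_{k=1}^K\lambda^Y_kL_k+c_Y+o(1),$$

$$\ell(\mu^\beta,\nu^\beta)=v+\frac{\lambda_1^X-\lambda_1^Y}{\beta}+o\Big(\frac1\beta\Big).$$

*In particular, $\beta(v_\beta-v)-\sum_k(\lambda_k^X-\lambda_k^Y)L_k$ converges.*

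When $\ell(x,y)=V(x)$, comparison with (1) gives $\lambda^X_1=\lambda$ and $\lambda_2^X=1-m$. In general, the leading coefficients can be described without reference to the QRE.

**Proposition 9.** *In a polynomial game, let $\mathcal R_X(\varepsilon)=\inf\{H(\mu):\max_y\ell(\mu,y)\le v+\varepsilon\}$. Then*

$$\lambda_1^X=\lim_{\varepsilon\to0}\frac{\mathcal R_X(\varepsilon)}{\log(1/\varepsilon)},$$

*and symmetrically for the second player.*

Formula (1) stops at $L_2$ and has rational coefficients. Neither restriction holds for games.

**Proposition 10** (Every expansion occurs)**.** *For all $K$ and all $\alpha_1,\dots,\alpha_K\in\mathbb R$, some polynomial game satisfies $\beta(v_\beta-v)=\sum_{k=1}^K\alpha_kL_k+\mathcal O(1)$.*

## 7 THE NIKAIDO–ISODA ERROR

The decomposition in [19, Eq. (7)] writes $\mathrm{NI}_\beta$ as a sum of two Gibbs excess risks. Identifying measures with their densities, it reads

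$$\beta\,\mathrm{NI}_\beta=\big[\log\|\mu^\beta\|_\infty-H(\mu^\beta)\big]+\big[\log\|\nu^\beta\|_\infty-H(\nu^\beta)\big].\tag{6}$$

Theorem 8 controls the entropies. The maximal densities, however, can be attained in wells that carry almost no mass. Proofs for this section are in Appendix D.

**Proposition 11.** *In a polynomial game, either the uniform pair is an MNE and $\mathrm{NI}_\beta=0$ for all $\beta$, or*

$$C^{-1}/\beta\le\mathrm{NI}_\beta\le C(\log\beta)/\beta\qquad\text{for all large }\beta.$$

*In both cases, $\liminf\beta\,\mathrm{NI}_\beta\ge(\lambda_1^X+\lambda_1^Y)/e$.*

The upper bound is the known one [9, 19]. The next result fills the range between the two bounds.

**Theorem 12** (Intermediate rates)**.** *Let $M(\beta)=\prod_{k=1}^KL_k^{r_k}$ with real exponents. Suppose that $M\to\infty$ and $M=\mathcal O(\log\beta)$. Then some polynomial game has*

$$\mathrm{NI}_\beta=(1+o(1))\,\frac{M(\beta)}{\beta}.$$

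In the construction, the second player enforces moment constraints on rare events. The Lagrange multipliers of these constraints produce $L_1,L_2,\dots$ in turn. One more multiplier takes the value $M$ and sets the depth of a very narrow well.

**Remark 13.** *Well depths matter even in the non-degenerate case. On the circle, take $0<p<1$ and*

$$\ell(x,y)=-\cos4\pi x+\cos4\pi y+(\cos2\pi x-p)\cos2\pi y.$$

*The unique MNE is non-degenerate and supported on $\{0,\frac12\}$, with weights $\frac{1\pm p}2$ for the first player and equal weights for the second. The first player's two wells have the same limiting curvature. By Laplace's method, their depths at the QRE differ by $\beta^{-1}(\log\frac{1+p}{1-p}+o(1))$. Hence $\beta\,\mathrm{NI}_\beta\to1+\frac{1-p}2\log\frac{1+p}{1-p}$. The constant $(d_x+d_y)/2$ in [19, Proposition 16] therefore needs a correction when the depths differ. The order $1/\beta$ is unaffected.*

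## 8 DISCUSSION AND CONCLUSION

The payoff at the QRE of a polynomial game has error $\mathcal O(1/\beta)$, however degenerate the game is. Its leading term can be removed by extrapolation, since Theorem 8 gives

$$2\ell(\mu^{2\beta},\nu^{2\beta})-\ell(\mu^\beta,\nu^\beta)=v+o(1/\beta).$$

The duality gap is different. By Theorem 12, even polynomial regularity cannot remove the logarithm from the upper bound.

Two questions remain. First, our proof does not compute $K$ or the coefficients, and a geometric formula for them would be useful. Second, we do not prove that $\mathrm{NI}_\beta$ has a regular asymptotic equivalent in every polynomial game, or that Theorem 12 lists all rates slower than $1/\beta$. The uniform approximation in Lemma 2 cannot detect the wells of negligible mass on which this depends.

## A PROOFS FOR SINGLE-PLAYER VOLUMES (SECTION 4)

We use two published results.

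**(F1) Preparation** ([16]; see [6, Theorem 2.4]). Take finitely many subanalytic functions of $(p,y)\in\mathbb R^m\times\mathbb R$. Their domain has a finite subanalytic partition into pieces whose fibers over $p$ are either all points or all open intervals. Each piece of the second kind has a subanalytic center $y_0(p)$ outside the fiber. On that piece, each function equals $a(p)|y-y_0(p)|^r\,u(p,y)$, with $a$ subanalytic, $r$ rational and $u\asymp1$.

**(F2) Volumes** [8]. The volume of a subanalytic family of bounded sets is a definable function of the parameters. In particular, $\mathcal V$ is definable.

*Proof of Lemma 1.* Up to a constant factor, $\mathcal V$ is the integral over $[0,1]^d$ of a subanalytic indicator function. By Fubini's theorem, it suffices to prove the following: if $g(p,y)$ is bounded and log-positive, then $\int_0^1g\,\mathrm dy$ is comparable to a log-positive function of $p$.

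Log-positive functions can be glued along subanalytic partitions. We may therefore treat one term $a\prod_j\log b_j$ on one piece given by (F1). There $s=|y-y_0(p)|$ ranges over an interval $(\alpha(p),\omega(p))$, and

$$a\asymp a_0(p)s^r,\qquad b_j\asymp b_{j0}(p)s^{r_j}.$$

Split the base according to whether $\alpha=0$, and discard the part where $a_0=0$. Since $b_j\ge e$, the function $b_{j0}s^{r_j}$ is bounded below by a positive constant. Thus $r_j>0$ forces $\alpha>0$, and

$$\log b_j\asymp\begin{cases}\log(e+b_{j0}\alpha^{r_j})+\log(es/\alpha),&r_j>0,\\ \log(e+b_{j0}),&r_j=0,\\ \log(e+b_{j0}\omega^{r_j})+\log(e\omega/s),&r_j<0.\end{cases}$$

Expanding the product gives a sum of log-positive functions of $p$, each multiplied by an integral

$$\mathcal I=\int_\alpha^\omega s^r\log^i(es/\alpha)\log^j(e\omega/s)\,\mathrm ds.$$

If $\alpha=0$, then $i=0$ and boundedness gives $r\ge0$, so $\mathcal I\asymp\omega^{r+1}$. If $\alpha>0$, put $\Lambda=\log(e\omega/\alpha)$. Substituting $s=\alpha e^t$ and treating $\Lambda\le2$ and $\Lambda>2$ separately gives

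$$\mathcal I\asymp\Big(1-\frac\alpha\omega\Big)\times\begin{cases}\omega^{r+1}\Lambda^i,&r>-1,\\ \Lambda^{i+j+1},&r=-1,\\ \alpha^{r+1}\Lambda^j,&r<-1.\end{cases}$$

All these expressions are log-positive. □

*Proof of Lemma 2.* Fix $\theta$, write $f=\langle\theta,\varphi\rangle$, and drop $\theta$ from the notation. All constants below are independent of $\theta$. Note that $e^{-t}\mathcal V(t)\le Z$ for every $t$.

**Stage 1 (Polynomial growth).** Apply (F1), in the variable $t$, to the subanalytic functions appearing in $P$. Let $S\subset\mathbb R$ consist of the endpoints of the fibers, the centers, and $\min f$. Its cardinality is bounded.

Suppose $t<t'$ lie in one component of $\mathbb R\setminus S$, both at distance at least $1$ from $S$. Their distances to the center differ by a factor of at most $1+t'-t$. Each subanalytic factor of $P$, and hence each logarithmic factor, therefore changes at most polynomially. This gives

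$$\mathcal V(t')\le C(1+t'-t)^C\,\mathcal V(t).\tag{7}$$

**Stage 2 (Concentration near $S$).** Let $\rho\ge2$ be an integer, and let $(s,s')$ be a component with $s\in S$ and $s'\le\infty$. Values of $f$ in this component at distance more than $\rho$ from $S$ lie in slabs $s+j<f\le s+j+1$, with $j\ge\rho$ and $s+j+1\le s'-1$. By (7), such a slab contributes to $Z$ at most

$$e^{-s-j}\mathcal V(s+j+1)\le Ce^{1-j}(1+j)^C\,e^{-s-1}\mathcal V(s+1)\le Ce^{1-j}(1+j)^CZ.$$

For any $\varepsilon>0$, we can thus choose $\rho$ so that $\{\operatorname{dist}(f,S)>\rho\}$ contributes at most $\varepsilon Z$.

**Stage 3 (Discretization).** Define

$$Z_N=\sup_{t_1<\dots<t_N}\ \sum_{i=1}^Ne^{-t_i}\big(\mathcal V(t_i)-\mathcal V(t_{i-1})\big),\qquad \mathcal V(t_0):=0.$$

This is a definable function of $\theta$ by (F2). The sum integrates $e^{-f}$ over $\{f\le t_N\}$ after rounding $f$ up to the next $t_i$, so $Z_N\le Z$. A grid of mesh $\varepsilon$ on the $\rho$-neighborhood of $S$ gives $Z_N\ge e^{-\varepsilon}(1-\varepsilon)Z$, with $N$ depending only on $\varepsilon$. Hence $\log Z_N\to\log Z$ uniformly.

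Finally, for a fixed large $N$,

$$\sup_te^{-t}\mathcal V(t)\le Z\le2Z_N\le2N\sup_te^{-t}\mathcal V(t).$$

Together with Lemma 1, this bounds $\log Z-\Phi$. □

*Proof of Lemma 3.* The Gibbs variational principle gives $I(u)\ge-\langle\theta,u\rangle-\log Z(\theta)$ for all $\theta$. The right side is constant along directions orthogonal to the affine hull of $U$. On the orthogonal complement of these directions it tends to $-\infty$ at infinity, because $u\in U$ and $\tau$ has full support.

It therefore attains its maximum. At a maximizer, the Gibbs measure has mean $u$ and gives equality. Thus $I(u)=\sup_\theta\{-\langle\theta,u\rangle-\log Z(\theta)\}$, and Lemma 2 gives the claims. □

## B PROOFS FOR MEAN-FIELD FREE ENERGIES (SECTION 5)

We use two more published results.

**(F3)** [10]. The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal, so bounded definable functions have limits at $+\infty$. Its complete theory, in a language naming all reals, is axiomatized by the theory of the restricted analytic functions together with these statements:

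- $\exp$ is an increasing isomorphism from the additive group onto the positive multiplicative group.
- $\exp$ agrees on $[-1,1]$ with the restricted exponential.
- $\exp g>g^n$ whenever $g>n^2$, for each $n\ge1$.

**(F4)** [11, 12]. The field $\mathbf T$ is a model of this theory. Each nonzero element has a leading monomial $\mathfrak m$, and $\log\mathfrak m$ involves only infinite monomials. The infinite terms of an element form an element of $\mathbf T$. Every element has finite logarithmic depth and finite exponential height. We use these last two properties in the following form:

- Only finitely many $L_k$ occur as monomials of a given element.
- Let $\mathfrak M_0=\{L_k:k\ge0\}$. Let $\mathfrak M_{n+1}$ consist of the monomials whose logarithms involve only monomials in $\mathfrak M_n$. Then every monomial lies in some $\mathfrak M_n$.

*Proof of Lemma 4.* The map $D$ multiplies each leading term by $1$ or $2$, so it is increasing. Hence $\exp^D=\exp\circ D^{-1}$ is an increasing group isomorphism. It agrees with $\exp$ on bounded elements. For positive infinite $g$, we have $\exp^Dg\ge\exp(g/3)>g^n$. All the axioms in (F3) hold. □

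*Proof of Lemma 5.* Identify a definable germ $g$ at $+\infty$ with $g(L_0)\in\mathbf T$, and put $\sigma_Dg=g^D(c_DL_0)$. By Lemma 4, $\sigma_D$ is an embedding of ordered fields that fixes $\mathbb R$, and

$$\sigma_D(\log g)=D(\log\sigma_Dg)\qquad(g>0).\tag{8}$$

Since $D$ is $\mathbb R$-linear, we also have $\sigma_D(g^r)=(\sigma_Dg)^r$ for real $r$. Write $\sigma_*$ and $\sigma_k$ for the maps attached to $D_*$ and $D_k$. Induction on $j$ using (8) gives

$$\sigma_*L_j=2L_j+\mathcal O(1),\qquad\sigma_kL_k=2L_k,\qquad\sigma_kL_j=L_j+\mathcal O(1)\quad(j\ne k).\tag{9}$$

Let $W$ be the real vector space of germs $g=\mathcal O(L_0)$ such that $\sigma_Dg=c_Dg+\mathcal O(E_D)$ for all $D$. It contains $f$ and every $L_j$.

**Stage 1. If $g\in W$ is positive and infinite, then $\log g\in W$.** Since $\sigma_*g\sim2g$, (8) gives $\sigma_*\log g=2\log g+\mathcal O(1)$.

By (4) and (8), $\sigma_k\log g=\log\sigma_kg+\mathcal O(L_k)$. If $g/L_k$ is infinite, then $\sigma_kg\sim g$, so $\log\sigma_kg=\log g+\mathcal O(1)$. Otherwise $g$ and $\sigma_kg$ are both infinite and $\mathcal O(L_k)$, so their logarithms are $\mathcal O(L_k)$. In both cases $\sigma_k\log g=\log g+\mathcal O(L_k)$.

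**Stage 2. The leading monomial $\mathfrak m$ of an infinite $g\in W$ is some $L_j$.** We induct on $n$ such that $\mathfrak m\in\mathfrak M_n$. The case $n=0$ holds by definition.

Let $\mathfrak m\in\mathfrak M_{n+1}$. By Stage 1, $\log|g|=\log\mathfrak m+\mathcal O(1)$ lies in $W$. Subtract its finitely many terms that are multiples of an $L_j$. The remainder lies in $W$, and its infinite monomials lie in $\mathfrak M_n\setminus\mathfrak M_0$. By the induction hypothesis, the remainder is bounded. Since $\log|g|=\mathcal O(L_1)$, no multiple of $L_0$ was subtracted. Therefore

$$\mathfrak m=\prod_{i\ge0}L_i^{r_i},$$

with finitely many nonzero exponents.

Let $r_j$ be the first nonzero exponent. It is positive because $g$ is infinite. For $k>j$, the ratio $g/L_k$ is infinite, so membership in $W$ gives $\sigma_kg\sim g$. On the other hand, (9) gives $\sigma_kg\sim2^{r_k}g$. Thus $r_k=0$ for all $k>j$. Finally, $2g\sim\sigma_*g\sim2^{r_j}g$, so $r_j=1$.

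**Stage 3.** Subtract from $f$ its finitely many terms that are multiples of an $L_j$. The remainder lies in $W$ and contains no monomial $L_j$. It is bounded by Stage 2. □

*Proof of Theorem 6.*

**Stage 1 (Moment coordinates).** Replacing a measure $\mu$ by $(1-\delta)\mu+\delta\tau$ moves its moments into $U$ and does not increase its entropy. Since $R$ is uniformly continuous, it follows that

$$F(\beta)=\inf_u\sup_{u'}\Big\{\beta R(u,u')+\sum_ia_iI_i(u_i)-\sum_jb_jI'_j(u'_j)\Big\},\tag{10}$$

where each variable ranges over the relative interior of its moment set.

The functions $I_i,I'_j$ are finite and nonnegative. Fixing a nearly optimal $u$ bounds $F$ from above, and restricting $u'$ to a fine finite net bounds it from below. These bounds give $F(\beta)/\beta\to\min_u\max_{u'}R$.

Let $f$ be given by (10) with each $I$ replaced by the corresponding $J$. Then $f$ is definable, and $F-f$ is bounded by Lemma 3.

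**Stage 2 (Covariance).** Let $T(\xi,u)$ be definable, with a subanalytic domain that $\xi\mapsto2\xi$ maps onto itself. Call $T$ *covariant* if, for every $D$ and every point of its domain over $\mathbf T$,

$$T^D(c_D\xi,u)=c_DT(\xi,u)+\mathcal O(E_D).$$

The implied constant may depend on the point. We treat $\theta,t,\beta$ as scaled variables $\xi$, and the moments as unscaled variables.

Real linear combinations of covariant functions are covariant. So is a finite-valued supremum $T_1$ of a covariant $T$ over some of its variables. Indeed, by elementary extension, there is a point where $T\ge T_1-1$. Covariance at this one point gives $T_1^D\ge c_DT_1-\mathcal O(E_D)$, with the remaining variables scaled accordingly. A point where $T^D\ge T_1^D-1$ gives the reverse inequality. The same argument applies to infima.

The functions $t$, $\langle\theta,u\rangle$ and $\beta R(u,u')$ are covariant, being subanalytic and linear in the scaled variable.

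Next consider $\log P$ on the subanalytic set $\{P>0\}$. The identity $\mathcal V(2\theta,2t)=\mathcal V(\theta,t)$ gives $P(2\theta,2t)\asymp P(\theta,t)$, and this comparison transfers to $\mathbf T$. By (4), $D(\log b)\asymp\log b$ for $b\ge e$. All terms of $P$ are nonnegative, so $P^D\asymp P$ at every point. Hence

$$(\log P)^D(c_D\theta,c_Dt)=D\big(\log P(\theta,t)+\mathcal O(1)\big)=c_D\log P(\theta,t)+\mathcal O(E_D).$$

Thus $\log P$ is covariant. By (2), (3) and (10), so are $\Phi$, $J$ and $f$. Lemma 5 now gives $F=\sum_{k=0}^K\alpha_kL_k+\mathcal O(1)$, and Stage 1 identifies $\alpha_0$.

**Stage 3 (The constant).** For each $\varepsilon>0$, Lemma 3 and (10) provide a definable $F_\varepsilon$ with $|F-F_\varepsilon|\le\varepsilon$. The function $F_\varepsilon-\sum_k\alpha_kL_k$ is bounded and definable, so it converges by (F3). The upper and lower limits of $F-\sum_k\alpha_kL_k$ therefore differ by at most $2\varepsilon$. Let $\varepsilon\to0$. □

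## C PROOFS FOR POLYNOMIAL GAMES (SECTION 6)

### C.1 PROOF OF THEOREM 8

Subtract a constant so that $v=0$. For $a,b>0$, put

$$F(\beta,a)=\min_\mu\max_\nu\{\beta\ell(\mu,\nu)+aH(\mu)-H(\nu)\},$$

$$G(\beta,b)=\max_\nu\min_\mu\{\beta\ell(\mu,\nu)+H(\mu)-bH(\nu)\}.$$

Then $F(\beta,\cdot)$ is concave and $G(\beta,\cdot)$ is convex. By the minimax theorem,

$$F(a\beta,a)=a\,G(\beta,1/a).$$

The right side is the perspective of a convex function, so it is convex in $a$.

For each fixed $a$, Theorem 6 gives

$$F(\beta,a)=\sum_{k\ge1}\alpha_k(a)L_k+c(a)+o(1),\qquad F(a\beta,a)=F(\beta,a)+\alpha_1(a)\log a+o(1).$$

**The coefficients are affine.** Fix three values of $a$. The second divided difference of $F(\beta,a)$ at these values is nonpositive, and that of $F(a\beta,a)$ is nonnegative. They differ by $\mathcal O(1)$, so both are bounded. The $L_k$ are linearly independent modulo bounded functions. Hence each $\alpha_k$ is affine, say

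$$\alpha_k(a)=a\lambda_k^X-\lambda_k^Y.$$

Only finitely many are nonzero, since two values of $a$ determine them all.

**The constant is differentiable.** After subtracting the affine function $\sum_k\alpha_k(a)L_k$ and letting $\beta\to\infty$, we find that $c(a)$ is concave and $c(a)+\alpha_1(a)\log a$ is convex. The left and right derivatives of $c$ must therefore agree.

**Differentiation.** Using $\mu^\beta$ as a competitor in $F(\beta,a)$ shows that $H(\mu^\beta)$ is a supergradient of $F(\beta,\cdot)$ at $1$. Using $\nu^\beta$ in $G$ gives

$$F(a\beta,a)\ge F(\beta,1)+(a-1)\big(F(\beta,1)+H(\nu^\beta)\big).$$

So $F(\beta,1)+H(\nu^\beta)=\beta\ell(\mu^\beta,\nu^\beta)+H(\mu^\beta)$ is a subgradient of $a\mapsto F(a\beta,a)$ at $1$.

When convex or concave functions converge pointwise, their sub- or supergradients converge at any point where the limit is differentiable. Therefore

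$$H(\mu^\beta)-\sum_k\lambda_k^XL_k\to c'(1),$$

$$\beta\ell(\mu^\beta,\nu^\beta)+H(\mu^\beta)-\sum_k\lambda_k^XL_k\to c'(1)+\alpha_1(1).$$

Subtracting gives $\beta\ell(\mu^\beta,\nu^\beta)\to\lambda_1^X-\lambda_1^Y$. The expansion of $H(\nu^\beta)$ follows from $H(\nu^\beta)=\beta\ell(\mu^\beta,\nu^\beta)+H(\mu^\beta)-F(\beta,1)$. □

### C.2 PROOF OF PROPOSITION 9

Let $d_x,d_y$ be the dimensions of the boxes. The payoff is Lipschitz. Integrating over a ball of radius $1/\beta$ around a minimizer of the potential gives $\|\mu^\beta\|_\infty\le C\beta^{d_x}$, and likewise $\|\nu^\beta\|_\infty\le C\beta^{d_y}$. By (6),

$$\mathrm{NI}_\beta\le C(\log\beta)/\beta.\tag{11}$$

With $\beta=\varepsilon^{-1}\log^2(1/\varepsilon)$, both QRE strategies are thus $\varepsilon$-optimal for small $\varepsilon$. Theorem 8 gives $\limsup\mathcal R_X(\varepsilon)/\log(1/\varepsilon)\le\lambda_1^X$, and similarly for $Y$.

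For any $\mu,\nu$, the saddle-point inequalities at inverse temperature $\gamma$ give

$$H(\mu^\gamma)+H(\nu^\gamma)-H(\mu)-H(\nu)\le\gamma\big[\ell(\mu,\nu^\gamma)-\ell(\mu^\gamma,\nu)\big]\le\gamma\,\mathrm{NI}(\mu,\nu).\tag{12}$$

Taking $\gamma=1/\varepsilon$ yields

$$\mathcal R_X(\varepsilon)+\mathcal R_Y(\varepsilon)\ge(\lambda_1^X+\lambda_1^Y+o(1))\log(1/\varepsilon).$$

Combined with the two upper bounds, this proves both limits. □

### C.3 REMOVING BINARY VARIABLES

Both constructions below are simpler with binary variables. The next lemma converts them into polynomial games on boxes.

Let $\ell^\circ(z,w,y)$ be a polynomial that is affine in each $z_i$. The first player chooses $(z,w)\in\{0,1\}^N\times[0,1]^d$, with uniform reference measure. Let $B\ge1$ bound each $|\partial_{z_i}\ell^\circ|$ for $z\in[0,1]^N$. Apply $\chi(t)=3t^2-2t^3$ coordinatewise, and define a polynomial game with $z\in[0,1]^N$ by

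$$\ell(z,w,y)=6B\sum_iz_i(1-z_i)+\ell^\circ(\chi(z),w,y).$$

Write $\bar z$ for the vertex nearest to $z$.

**Lemma 14.** *Uniformly in $\nu$, the Gibbs measures of $\beta\ell(\cdot,\nu)$ and $\beta\ell^\circ(\cdot,\nu)$ compare as follows.*

1. *Their partition functions have ratio $(3B\beta)^{-N}(1+\mathcal O(1/\beta))$.*
2. *Under the first, the law of $(\bar z,w)$ has density $1+\mathcal O(1/\beta)$ with respect to the second.*
3. *Under the first, $\mathbb E|\chi(z)-\bar z|=\mathcal O(\beta^{-2})$ and $\mathbb E[\ell(z,w,\nu)-\ell^\circ(\bar z,w,\nu)]=\mathcal O(1/\beta)$.*
4. *The two potentials have the same minimum.*

*Proof.* Let $\delta_i=|z_i-\bar z_i|\le\frac12$, so that $|\chi(z_i)-\bar z_i|\le3\delta_i^2$. The difference $\Delta=\ell(z,w,\nu)-\ell^\circ(\bar z,w,\nu)$ satisfies

$$\Delta=6B\sum_i\delta_i+\mathcal O\Big(\sum_i\delta_i^2\Big),\qquad\Delta\ge\frac{3B}2\sum_i\delta_i.$$

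This proves part 4. For fixed $(\bar z,w)$, rescaling $\delta$ by $\beta$ gives $\int e^{-\beta\Delta}\,\mathrm d\delta=(6B\beta)^{-N}(1+\mathcal O(1/\beta))$. It also gives conditional means $\mathcal O(\beta^{-1})$ for $\delta_i$ and $\mathcal O(\beta^{-2})$ for $\delta_i^2$. Parts 1–3 follow. □

### C.4 PROOF OF PROPOSITION 10

Regularized values add under direct sums of games, and change sign when the players are exchanged. It therefore suffices to realize $\beta v_\beta=pL_k+\mathcal O(1)$ for each $k\ge1$ and $0<p\le1$. Such a game has $v=\lim v_\beta=0$.

Take $z\in\{0,1\}^k$, $w\in[0,1]^k$ and $y\in[-1,1]^k$. With $y_0=1$, put

$$\ell^\circ=p\,y_k+\sum_{j=1}^kz_j\,(y_{j-1}w_j-y_j).$$

The function $\zeta(h)=-\log\int_0^1e^{-hw}\,\mathrm dw$ is increasing and $1$-Lipschitz, and $\zeta(h)=\log h+o(1)$ as $h\to\infty$.

Set $\theta_0=\beta$ and $\theta_j=\beta\,\mathbb E_\nu y_j$. Minimizing over $\mu$, and using $\log(1+e^t)=t_++\mathcal O(1)$, gives

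$$\beta v^\circ_\beta=\sup_\nu\Big\{p\theta_k-\sum_{j=1}^k\big(\theta_j-\zeta(\theta_{j-1})\big)_+-H(\nu)\Big\}+\mathcal O(1).$$

Let $\theta_0^*=\beta$ and $\theta_j^*=\zeta(\theta_{j-1}^*)=L_j+o(1)$. The properties of $\zeta$ imply

$$(\theta_j-\theta_j^*)_+\le\big(\theta_j-\zeta(\theta_{j-1})\big)_++(\theta_{j-1}-\theta_{j-1}^*)_+.$$

Summing over $j$ and using $p\le1$ shows that the supremum is at most $p\theta_k^*$. The measure $\nu$ with density $\prod_j(1+3\theta_j^*y_j/\beta)$ has $\theta=\theta^*$ and entropy $o(1)$. Hence $\beta v_\beta^\circ=pL_k+\mathcal O(1)$.

By Lemma 14, the associated polynomial game has $\beta v_\beta=kL_1+pL_k+\mathcal O(1)$. The game with payoff $-y$, for $y\in[0,1]$, has $\beta v_\beta=-L_1+o(1)$. Adding $k$ copies of it removes the extra term. □

## D PROOFS FOR THE NIKAIDO–ISODA ERROR (SECTION 7)

### D.1 PROOF OF PROPOSITION 11

The upper bound is (11). For the last assertion, apply (12) with $(\mu,\nu)=(\mu^\beta,\nu^\beta)$ and $\gamma=e\beta$. By Theorem 8, its left side tends to $\lambda_1^X+\lambda_1^Y$.

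If the uniform pair is an MNE, both of its potentials are constant, so it is the QRE for every $\beta$.

Suppose it is not an MNE. Consider the two scaled potentials $\beta\ell(\cdot,\nu^\beta)$ and $-\beta\ell(\mu^\beta,\cdot)$. There is $t>0$ such that, for all large $\beta$, one of them has oscillation greater than $2t$. Otherwise a subsequence of QREs would converge to the uniform pair, which would be an MNE by (11).

Let $Q$ be this potential, shifted to have minimum $0$. Let $q$ bound its degree, let $d$ be the dimension of its box, and put $\kappa=1/(2q^2)$.

On a ray from a maximizer of $Q$, each component of $\{Q\le2t\}$ starts at a point where $Q=2t$. By Markov's inequality for polynomials, $Q>t$ on the first fraction $\kappa$ of that component. Integration in polar coordinates gives

$$\operatorname{vol}\{t<Q\le2t\}\ge\kappa^d\operatorname{vol}\{Q\le2t\}.$$

The Gibbs probability of $\{Q>t\}$ is thus at least $e^{-2t}\kappa^d/2$. By (6), $\beta\,\mathrm{NI}_\beta\ge\mathbb EQ\ge te^{-2t}\kappa^d/2$. □

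### D.2 PROOF OF THEOREM 12

**The game.** Append zero exponents so that $n=K+1$ satisfies $n+3=2^N$. Label the vertices of $\{0,1\}^N$ by states $s\in\{0,1,\dots,n,\mathsf a,\mathsf b\}$. The first player chooses $s$ and $w\in[0,1]^7$. The second chooses $y=(y_1,\dots,y_n,y_*)\in[-1,1]^{n+1}$.

Define linear forms $h_0=0$, $h_1(y)=y_1$, and $h_j(y)=y_1-y_j$ for $2\le j\le n$. Let

$$\ell^\circ=w_1+w_3^2+\mathbf 1_{s=\mathsf b}\,(w_4+\dots+w_7)-w_1\sum_{j=1}^ny_j+q_s(w,y),$$

where

$$q_0=0,\qquad q_j=y_j+h_{j-1}(y)\,w_2\quad(1\le j\le n),$$

$$q_{\mathsf a}=\tfrac32y_1-\sum_{j=1}^Kr_jh_{j+1}(y)+3\sqrt\pi\,y_*w_3,\qquad q_{\mathsf b}=-y_*.$$

Interpolate $\ell^\circ$ affinely in each binary variable, and let $\ell$ be the polynomial game of Section C.3. It has the form $\ell=g(x)+\langle y,\varphi(x)\rangle$.

**The QRE equations.** Let $\mathbb E_\theta$ and $\mathbb P_\theta$ refer to the Gibbs measure of $Q_\theta=\beta g+\langle\theta,\varphi\rangle$. The law on $[-1,1]$ with density proportional to $e^{ty}$ has mean $m(t)=\coth t-1/t=t/3+\mathcal O(t^3)$. Therefore any solution of

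$$\beta\,\mathbb E_\theta\varphi_i=m^{-1}(\theta_i/\beta),\qquad i\in\{1,\dots,n,*\},\tag{13}$$

gives the unique QRE, with $\theta=\beta\,\mathbb E_{\nu^\beta}y$.

We look for a solution parametrized by $\xi\in[-\eta,\eta]^{n+1}$:

$$\theta_1=L_1-\xi_1,\qquad\theta_j=L_1-L_j-\xi_j\quad(2\le j\le n),\qquad\theta_*=\rho\,e^{-\xi_*}.$$

Here

$$\rho=\beta^{3/2}\exp\Big(-\tfrac32\theta_1+\sum_jr_jh_{j+1}(\theta)\Big)=M\exp\Big(\tfrac32\xi_1+\sum_jr_j(\xi_{j+1}-\xi_1)\Big).$$

The hypotheses imply $M\le L_1$ for large $\beta$. Fix $\eta>0$ so small that $\theta_*\le\frac32L_1$ throughout the box. Note that $h_j(\theta)=L_j+\mathcal O(1)$ for $1\le j\le n$. All estimates below are uniform in $\xi$.

**State probabilities.** We first compute in the game $\ell^\circ$. Integrating out $w$, the weights of the states relative to state $0$ are:

| State | Relative weight |
|---|---|
| $1$ | $e^{-\theta_1}=e^{\xi_1}/\beta$ |
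| $2\le j\le n$ | $(1+o(1))\,e^{-\theta_j}/h_{j-1}(\theta)=(1+o(1))\,e^{\xi_j}/\beta$ |
| $\mathsf a$ | $(1+o(1))\,\rho\,\beta^{-3/2}$ |
| $\mathsf b$ | at most $e^{\theta_*}\beta^{-4}\le\beta^{-5/2}$ |

For state $\mathsf a$ we used $\theta_*=o(\sqrt\beta)$. State $0$ thus has probability $1-\mathcal O(1/\beta)$. We also have

$$\mathbb E_\theta w_1=\frac{1+o(1)}\beta,\qquad\mathbb E_\theta[w_2\mid s=j]=o(1)\quad(2\le j\le n),\qquad\mathbb E_\theta[w_3\mid s=\mathsf a]=\frac{1+o(1)}{\sqrt{\pi\beta}}.$$

**Solving the equations.** In $\ell^\circ$, the coefficient of $y_j$ is $\mathbf 1_{s=j}-w_1$ plus a fixed linear combination of $\mathbf 1_{s=\mathsf a}$ and the functions $w_2\mathbf 1_{s=i}$, $2\le i\le n$. The coefficient of $y_*$ is $3\sqrt\pi\,w_3\mathbf 1_{s=\mathsf a}-\mathbf 1_{s=\mathsf b}$.

By Lemma 14, passing to $\ell$ changes the mean of each of these nonnegative building blocks by a factor $1+\mathcal O(1/\beta)$ and an additive $\mathcal O(\beta^{-2})$. Hence

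$$\beta\,\mathbb E_\theta\varphi_j=e^{\xi_j}-1+o(1),\qquad\beta^2\,\mathbb E_\theta\varphi_*=3\rho\,(1+o(1))+\mathcal O(1).$$

Since $\theta=\mathcal O(L_1)$ and $\rho\asymp M\to\infty$, it follows that

$$\beta\,\mathbb E_\theta\varphi_j-m^{-1}(\theta_j/\beta)=e^{\xi_j}-1+o(1)\qquad(1\le j\le n),$$

$$\frac{\beta}{3\theta_*}\big[\beta\,\mathbb E_\theta\varphi_*-m^{-1}(\theta_*/\beta)\big]=e^{\xi_*}-1+o(1).$$

For large $\beta$, the $i$-th expression is negative on the face $\xi_i=-\eta$ and positive on the face $\xi_i=\eta$. By the Poincaré–Miranda theorem, these continuous functions have a common zero, which solves (13). The same estimates show that this zero is $o(1)$. Thus $\theta_*=(1+o(1))M$.

**The error.** Put $t_i=\beta\,\mathbb E_\theta\varphi_i$, which is $\mathcal O(L_1/\beta)$ by (13). At the QRE,

$$\beta\,\mathrm{NI}_\beta=\mathbb E_\theta Q_\theta-\min Q_\theta+\sum_i\big(|t_i|-t_im(t_i)\big),$$

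and the last sum tends to $0$.

For large $\beta$, the scaled potential of $\ell^\circ$ is nonnegative in every state except $\mathsf b$, where its minimum is $-\theta_*$. By Lemma 14, $\min Q_\theta=-\theta_*$.

In the game $\ell^\circ$, the nonnegative terms $(\beta-\sum_{j\le n}\theta_j)w_1$, $\beta w_3^2$ and $\beta\mathbf 1_{s=\mathsf b}(w_4+\dots+w_7)$ have bounded means. The remaining term satisfies $\mathbb E_\theta|q_s(w,\theta)|\le CL_1\,\mathbb P_\theta(s\ne0)=o(1)$. Lemma 14 then gives $\mathbb E_\theta Q_\theta=\mathcal O(1)$. We conclude that

$$\beta\,\mathrm{NI}_\beta=\theta_*+\mathcal O(1)=(1+o(1))\,M(\beta).\qquad\square$$
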